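# THE ITERATION COMPLEXITY OF DUAL METHODS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a linear-quadratic control problem requires when its convex state constraints are known only through local evaluations of the dual integrand. For a feasible problem with $N$ time steps, $n$ states and constraint sets in the unit ball, the constraints can be met to within $\eta$ in $O(n\eta^{-1}\log N\log\eta^{-1})$ iterations. Among bounds polynomial in $n$ and $\log N$, the exponent of $\eta$ is optimal. Indeed, for each $\delta>0$ there are problems, with $n$ at most a power of $\log N$, on which every such method with polynomially many evaluations per iteration needs $N^{1/3-\delta}$ iterations to reach $\eta=N^{-1/3}$. We also prove a lower bound for continuous problems with constant coefficients. For explicitly listed constraints, we give a reduction from sequential computation.

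**Key words.** duality, mesh independence, state constraints, lower bounds, optimal control

TABLE OF CONTENTS

1. Introduction
2. Local methods
3. Error propagation
4. The system dynamics
5. Pointwise minimization
6. Lower bounds, I
7. Lower bounds, II
8. Explicit constraints
9. An algorithm

References

**1. Introduction.** When a multiplier is attached to the dynamics of a control problem, the remaining constraints enter the dual functional through a small minimization at each instant. Hager and Ianculescu [10, § 11] use this structure in an algorithm which alternates pointwise minimization with a banded linear solve. In their experiments it appears to converge from every starting point, and for one example they report five iterations on all meshes. Their theorem gives local quadratic convergence on a fixed mesh. This paper asks whether any algorithm can behave as theirs does in the experiments, for general convex constraints. We obtain:

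(1) A lower bound which grows like a power of the number of mesh points, although the state dimension grows only like a power of its logarithm.

(2) An algorithm whose dependence on the tolerance matches this lower bound.

(3) A lower bound for constant coefficient problems which satisfy uniform convexity and interiority conditions.

(4) A conditional obstruction when the constraints are short, explicit lists of inequalities.

Results (1)–(3) concern methods which learn the constraints by evaluating the dual integrand. All other computation is free.

Hintermüller and Ulbrich [11] establish local mesh independence for semismooth Newton methods with control constraints. On the other hand, Papadopoulos and Hintermüller [17] study problems where the iteration count of the active set method grows under refinement. Interior point methods also require one banded solve per iteration [19]. Their standard bound is proportional to $N^{1/2}$ for $N$ time steps, and Todd and Ye [18] give a cube root lower bound for a class of these methods in linear programming. These results concern particular algorithms. Dong, Lee and Ye [8] solve linear programs of small treewidth, which include control problems, in nearly linear time. In [8, § 1.2.3] they discuss whether a new algorithm could have an iteration count polynomial in the width, apart from logarithms. Result (4) bears on this question.

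Lower bounds for all parallel methods originate with Nemirovski [15] and are sharpened in [4]. There the unknown function has more variables than the method has iterations. Applied to one stage of a control problem, those bounds give only a power of the state dimension. For sums of functions of few variables, Dong, Jiang, Lee, Padmanabhan and Ye [7] show that the *average* number of evaluations per term is nearly linear in its dimension and logarithmic in the accuracy. Our result shows that these evaluations cannot in general be arranged in a small number of sweeps.

It is classical that linear inequalities can simulate a sequential computation [6]. In that simulation an error may double at each step, so the resulting problem is hard only at exponentially small tolerances. We stop this growth with an error-correcting code and a recursive use of the lift-and-project operation of [1], [13]. Codes play a related role in the work of Feige and Kilian [9] and of Kalai, Raz and Regev [12] on games and general linear programs. The construction here fits in a state of very small dimension and gives the sharp dependence on the tolerance.

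Since the dimension of our examples grows slowly with $N$, they do not conflict with the experiments in [10], and we make no claim about a fixed dimension as $N\to\infty$.

**2. Local methods.** Let $|\cdot|$ denote the Euclidean norm, and let $X_1,\dots,X_N$ be nonempty closed convex subsets of the unit ball in $R^n$. We consider the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad C(x,u)=\tfrac12\sum_{j=1}^N\big(|x_j|^2+|u_j|^2\big)\\
&\text{subject to}\quad x_j=A_jx_{j-1}+B_ju_j,\quad x_0=0,\quad x_j\in X_j .
\end{aligned}
$$

A solution of the system dynamics is called a *trajectory*. It is *$\eta$-feasible* if $\operatorname{dist}(x_j,X_j)\le\eta$ for each $j$. The optimal cost is denoted $C^*$. With $p_{N+1}=0$, the dual functional is

$$
L(p)=\sum_{j=1}^N\Big[l_j(A_{j+1}^Tp_{j+1}-p_j)-\tfrac12|B_j^Tp_j|^2\Big],
$$

where the *dual integrand* is

$$
l_j(\zeta)=\min\{\tfrac12|x|^2-\zeta\cdot x:\ x\in X_j\}. \tag{2.1}
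$$

The minimizer in (2.1) is the projection of $\zeta$ onto $X_j$, and it equals $-\nabla l_j(\zeta)$. Two functions have the same *germ* at $\zeta$ if they agree near $\zeta$. A method is *local* if it satisfies the

LOCALITY ASSUMPTION. *The method is given the dynamics, and it learns about the constraint sets only through evaluations. An evaluation at $(j,\zeta)$ returns the germ of $l_j$ at $\zeta$. An iteration consists of at most $Q$ evaluations, all selected before any of them is answered.*

Between iterations, any computation is allowed. A randomized method is a probability distribution on deterministic ones. Computing $L(p)$ and any of its derivatives takes one iteration with $Q=N$. Thus gradient, bundle, quasi-Newton and semismooth Newton methods for the dual are local, as are splitting methods based on projections. The algorithm of [10], which at each instant retains the smooth piece of the integrand containing the current point, has this form.

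Our principal results are the following.

THEOREM 2.1. *For each $\delta>0$ there is a constant $c$ with the following property. For infinitely many $N$, there is a finite family of feasible problems* (P) *with $n\le(\log N)^c$, with common dynamics in which $A_j=I$ and $B_j$ is a diagonal $0$–$1$ matrix, and with polyhedral $X_j$, such that every local method with $Q\le N^{\log N}$ and at most*

$$N^{1/3-\delta}$$

*iterations has, on some member of the family, probability less than $1/N$ of producing an $N^{-1/3}$-feasible trajectory. The same holds for producing a multiplier $p$ with $L(p)\ge C^*-N^{-2}$.*

THEOREM 2.2. *Given* (P), *$\gamma\ge0$ and $0<\eta\le1$, there is a deterministic local method with $Q=N$ which stops after at most*

$$\big\lceil 36\,n\,\eta^{-1}\log(4/\eta)\log(2N)\big\rceil$$

*iterations. It either produces an $\eta$-feasible trajectory with cost at most $\gamma$, or correctly reports that no feasible trajectory has cost at most $\gamma$.*

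Consider iteration bounds of the form $\eta^{-\kappa}$ times a polynomial in $n$ and $\log N$, with $Q$ polynomial in $n$, $N$ and $1/\eta$. By Theorem 2.2, every $\kappa>1$ is attainable. By Theorem 2.1 with $\delta<(1-\kappa)/3$, no $\kappa<1$ is attainable. In particular, no such local method converges linearly at a rate which is independent of the mesh and polynomial in the dimension.

**3. Error propagation.** Let $\mathbb F$ be a field with $q$ elements, let $\mathcal I$ be a set of $m\ge q$ *positions*, and let $\Sigma\subset\mathbb F^{\mathcal I}$ be a set of *words*. An *array* is a nonnegative matrix $\alpha=(\alpha_{iv})$, $i\in\mathcal I$, $v\in\mathbb F$, whose rows have a common sum $\mu(\alpha)$. The array $E(a)$ of a word $a$ has ones at the places $(i,a_i)$ and zeros elsewhere. We define

$$
\Delta_i(\alpha,a)=\sum_{v\ne a_i}\alpha_{iv},\qquad e_a(\alpha)=\frac1m\sum_{i\in\mathcal I}\Delta_i(\alpha,a).
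$$

The *error* $e_a$ is a linear functional of norm at most $\sqrt{q/m}\le1$, and $0\le e_a\le\mu$ on arrays. We work with a cone $\mathcal K$ and a number $0\le\rho<1$ which satisfy the

SEPARATION ASSUMPTION. *$\mathcal K$ is a polyhedral cone of arrays containing $E(a)$ for each $a\in\Sigma$. If $a\in\Sigma$, $\alpha\in\mathcal K$ and $\alpha_{i,a_i}=0$ for some $i$, then*

$$e_a(\alpha)\ge(1-\rho)\mu(\alpha).$$

A *pair* is an element $(\alpha,\beta)\in\mathcal K\times\mathcal K$ with $\mu(\alpha)=\mu(\beta)\le1$. We call $\alpha$ the input and $\beta$ the output.

A *network* is a finite rooted tree in which each node has an interval $[k,k']$ with integer ends. The root's interval is $[0,T]$. A *configuration* at a node consists of a pair $(\alpha,\beta)$ for the node and a pair for each of its children, subject to conditions which depend on the kind of node:

(i) A *leaf* has an interval $[k-1,k]$, and there is no further condition.

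(ii) A *series node* has $K$ children whose intervals partition its own, in order. Their pairs satisfy

$$\alpha^1=\alpha,\qquad \alpha^{i+1}=\beta^i\quad(i<K),\qquad \beta^K=\beta .$$

(iii) A *split node* has $mq$ children, indexed by $(i,v)\in\mathcal I\times\mathbb F$, each with the same interval as the node. Row $i$ of $\alpha^{iv}$ vanishes outside column $v$, and

$$\sum_{v\in\mathbb F}(\alpha^{iv},\beta^{iv})=(\alpha,\beta)\quad\text{for every } i\in\mathcal I .$$

The configurations at a node form a polytope. A *labeling* selects a configuration at every node. Hence each node except the root receives two pairs, its *own* pair and the one in its parent's configuration. The *mismatch* is the largest distance between two such pairs.

Let $a^0,\dots,a^T$ be words. The *canonical labeling* gives the root the pair $(E(a^0),E(a^T))$ and proceeds downward. A series node with a nonzero pair gives a child with interval $[k,k']$ the pair $(E(a^k),E(a^{k'}))$. A split node with input $E(a)$ passes its pair to the children $(i,a_i)$. All remaining pairs are zero. This labeling has mismatch zero.

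Now fix these words and any labeling with mismatch at most $\omega$. We say that a node with interval $[k,k']$ has *type* $(G,D)$ if its own pair satisfies

$$
e_b(\beta)\le G\,e_a(\alpha)+D\omega,\qquad a=a^k,\quad b=a^{k'} . \tag{3.1}
$$

The number $G$ is called the *gain*. The next lemma shows that gains multiply at a series node, while a split node reduces a large gain.

LEMMA 3.1. *Suppose that the separation assumption holds and that all children of a node have type $(G,D)$, where $G\ge1$ and $D\ge0$. Set $D'=D+G+1$. Then a series node has type $(G^K,KG^{K-1}D')$, and a split node has type $(1+\rho G,D')$.*

*Proof.* The error functionals have norm at most one. Therefore the children's pairs in the parent's configuration satisfy (3.1) with $D'$ in place of $D$. For a series node, we apply these $K$ inequalities in succession.

For a split node, fix $i$ and abbreviate $\Delta_i=\Delta_i(\alpha,a)$. Reading row $i$ of the identity $\sum_v\alpha^{iv}=\alpha$ gives

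$$\sum_{v\ne a_i}\mu(\alpha^{iv})=\Delta_i .$$

If $v\ne a_i$, the $(i,a_i)$ element of $\alpha^{iv}$ is zero. By linearity and the separation assumption,

$$e_a(\alpha^{i,a_i})\le e_a(\alpha)-(1-\rho)\Delta_i .$$

We use (3.1) for the child $(i,a_i)$, and the bound $e_b(\beta^{iv})\le\mu(\alpha^{iv})$ for $v\ne a_i$, to obtain

$$e_b(\beta)\le\Delta_i+G\big[e_a(\alpha)-(1-\rho)\Delta_i\big]+D'\omega .$$

The average of $\Delta_i$ over $i$ is $e_a(\alpha)$, so averaging completes the proof. □

**4. The system dynamics.** Although a network is large, a traversal of it needs little memory. Suppose that the network has height $H$, at most $N$ nodes, and at most $b$ children per node. Number the nodes in depth-first order, each node preceding its descendants, and set

$$n=2mq\,b\,(H+1). \tag{4.1}$$

We divide the coordinates of $R^n$ into *banks* $0,\dots,H$. Each bank has $b$ slots, and each slot can hold a pair. A node of depth $\ell$ is assigned a slot in bank $\ell$, with distinct slots for siblings.

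Let $Y_j^0$ be the polytope of points in $[0,1]^n$ for which the slots of node $j$ and its children contain a configuration. Thus a sequence of points $\hat x_j\in Y_j^0$ defines a labeling. If node $j$ has depth $\ell$ and is not a leaf, let $B_j$ be the coordinate projection onto bank $\ell+1$. For the root, we include bank $0$ as well. For a leaf, $B_j=0$. If $j\le N$ exceeds the number of nodes, we take $B_j=0$ and $Y_j^0=[0,1]^n$. The dynamics is

$$x_j=x_{j-1}+B_ju_j,\qquad x_0=0. \tag{4.2}$$

LEMMA 4.1. *Every labeling with mismatch zero is defined by a trajectory of* (4.2) *with $x_j\in Y_j^0$. Conversely, if $x$ is a trajectory, $\hat x_j\in Y_j^0$, and $|\hat x_j-x_j|\le\omega/2$ for each $j$, then the labeling defined by $\hat x$ has mismatch at most $\omega$.*

*Proof.* Let node $j$ have depth $\ell$ and parent $i$. The nodes $i+1,\dots,j$ have depth at least $\ell$, so bank $\ell$ is the same in $x_i$ and $x_j$ for every trajectory. The second assertion follows from the triangle inequality. For the first, we choose the control at each internal node so as to write its children's pairs into their slots. At the first step we also write the root's pair. □

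**5. Pointwise minimization.** The unknown data in our examples is a *table* $F=(F_1,\dots,F_T)$ of maps $F_k:\Sigma\to\Sigma$. Each value $F_k(a)$ is an *entry*. Starting from a fixed word $a^0$, we define

$$a^k=F_k(a^{k-1}),\qquad k=1,\dots,T. \tag{5.1}$$

Consider a closed convex set $Z^0$ in a Euclidean space and a finite list of inequalities $g(z,b)\le0$, where each $g(\cdot,b)$ is real-valued and convex. Every inequality is attached to one entry of the table, whose value is substituted for $b$. Let $Z(F)$ be the set of $z\in Z^0$ which satisfy the list, and let $l_F$ be the function (2.1) associated with $Z(F)$. We introduce the

MASKING ASSUMPTION. *$Z(F)$ is nonempty for each $F$. At each $z\in Z^0$, all the inequalities, with at most one exception, hold strictly for every $b\in\Sigma$.*

LEMMA 5.1. *Under the masking assumption, the germ of $l_F$ at $\zeta$ depends on at most one entry of $F$, and the location of this entry depends only on $\zeta$.*

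*Proof.* Let $z$ be the projection of $\zeta$ onto $Z(F)$. Let $\iota(F)$ be the location of the entry attached to the exceptional inequality at $z$. If there is no exception, choose any location.

Suppose that $F'$ agrees with $F$ at $\iota(F)$. Then $Z(F)$ and $Z(F')$ coincide in an open neighborhood of $z$. For $\zeta'$ near $\zeta$, the projection of $\zeta'$ onto $Z(F)$ lies in this neighborhood. It therefore minimizes the distance to $\zeta'$ over $Z(F')$ locally, and by convexity, globally. Hence $l_F$ and $l_{F'}$ have the same germ at $\zeta$.

If all tables give the same germ, we are done. Otherwise, let $F$ and $F'$ give different germs. If $\iota(F)\ne\iota(F')$, some table agrees with $F$ at $\iota(F)$ and with $F'$ at $\iota(F')$, and it would give both germs. Hence $\iota(F)=\iota(F')$. Any other table gives a germ different from one of these two, so $\iota$ is constant. □

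Thus an evaluation is no more informative than reading one entry. The next lemma is a standard fact about pointer chasing, a problem which goes back to [16].

LEMMA 5.2. *Let the entries of $F$ be independent and uniform on $\Sigma$. Suppose that a method reads at most $Q$ entries in each of $T-1$ iterations, and then names a set $\Sigma'\subset\Sigma$ of prescribed size. Then*

$$\operatorname{Prob}\{a^T\in\Sigma'\}\le\frac{|\Sigma'|+T^2Q}{|\Sigma|}.$$

*Proof.* We may assume that the method is deterministic. In iteration $k$, we let it also read $F_k(a^{k-1})$. Conditional on the readings so far, the unread entries are independent and uniform.

Let $\mathcal E_k$ be the event that $F_{k+1}(a^k)$ is unread after $k$ iterations. This event is determined by the readings, and $\mathcal E_0$ is certain. Given any history of $k-1$ iterations in $\mathcal E_{k-1}$, the locations to be read next are fixed, while $a^k$ is uniform. At most $kQ$ entries of $F_{k+1}$ are read during the first $k$ iterations. Hence $\mathcal E_k$ fails with conditional probability at most $kQ/|\Sigma|$.

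Summing over $k$, the event $\mathcal E_{T-1}$ fails with probability at most $T^2Q/|\Sigma|$. When it holds, $a^T$ is conditionally uniform. □

**6. Lower bounds, I.** We now specify the network. Given $\delta>0$, fix an integer $\nu>\max\{3,1/\delta\}$, and let $d$ be a large integer. Let $q$ be the power of two with $d^\nu\le q<2d^\nu$, and set

$$
r=d^3,\quad \rho=\frac rq,\quad K=\Big\lfloor\frac{q}{3r}\Big\rfloor,\quad T=K^d,\quad N=q^{3d},\quad \theta=N^{-1/3}.
$$

For large $d$, we have $\rho\le\frac13$ and $K\ge1$.

We use the Reed–Solomon code: $\mathcal I=\mathbb F$, and $\Sigma$ consists of the $q^r$ polynomials of degree less than $r$. Two distinct words agree in fewer than $\rho q$ positions. Let $\mathcal K$ be the cone generated by the $E(a)$. An element with $\alpha_{i,a_i}=0$ is a combination of words other than $a$, so the separation assumption holds.

If $a_i\ne a'_i$, then $\Delta_i(\alpha,a)+\Delta_i(\alpha,a')\ge\mu(\alpha)$. Hence $e_a(\alpha)+e_{a'}(\alpha)\ge\frac23\mu(\alpha)$ for $a\ne a'$. It follows that for each array $\alpha$,

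$$
3e_a(\alpha)<\mu(\alpha)\quad\text{for at most one word } a. \tag{6.1}
$$

A network of level $0$ is a leaf. A network of level $i$ has a series node as its root. The root's $K$ children are split nodes, and the $q^2$ children of each split node are roots of networks of level $i-1$. We take the network of level $d$, whose root has the interval $[0,T]$.

Each level multiplies the number of nodes by at most $3Kq^2\le q^3$, so there are at most $N$ nodes. By (4.1), $n=2q^4(2d+1)$, which is bounded by a power of $\log N$. As $d\to\infty$,

$$
T=N^{1/3-1/\nu+o(1)},\qquad |\Sigma|=N^{d^2/3},\qquad \log N=O(d\log d). \tag{6.2}
$$

We add to the definition of $Y_1^0$ the condition that the root's input is $E(a^0)$. If node $j$ is a leaf with interval $[k-1,k]$ and slot $(\alpha,\beta)$, we impose for each $a\in\Sigma$ the inequality

$$
g_{ja}(x,b):=e_b(\beta)-3e_a(\alpha)-\theta\le0,\qquad b=F_k(a). \tag{6.3}
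$$

Let $Y_j$ be the subset of $Y_j^0$ where (6.3) holds. At all other stages, $Y_j=Y_j^0$.

On $Y_j^0$ we have $e_b(\beta)\le\mu(\alpha)$ for every $b$. By (6.1), all but at most one of the inequalities (6.3) at a leaf hold strictly, whatever the table. The canonical labeling for the words (5.1) satisfies all of them. Indeed, at a leaf with a nonzero pair the exceptional word is $a^{k-1}$, and for this word both errors vanish. By Lemma 4.1, some trajectory satisfies $x_j\in Y_j$ for each $j$. In particular, the masking assumption holds for each $Y_j$.

LEMMA 6.1. *Let $d$ be sufficiently large. Suppose that $x$ is a trajectory of* (4.2), *$\hat x_j\in Y_j^0$, $|\hat x_j-x_j|\le n\theta$, and the left sides of* (6.3) *at $\hat x_j$ are at most $n\theta$. Then the root's output $\beta$ in $\hat x_1$ satisfies $e_{a^T}(\beta)<\frac13$.*

*Proof.* Set $\omega=2n\theta$. By Lemma 4.1 the mismatch is at most $\omega$, and by (6.3) every leaf has type $(3,1)$.

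Suppose that the roots of level $i-1$ have type $(3,D_{i-1})$. By Lemma 3.1, the split nodes above them have type $(1+3\rho,D_{i-1}+4)$. Since $3\rho K\le1$, we have $(1+3\rho)^K<3$. Applying Lemma 3.1 again, the roots of level $i$ have type $(3,D_i)$, where

$$D_i=3K(D_{i-1}+8),\qquad D_0=1.$$

Thus $D_i+12\le3K(D_{i-1}+12)$, and $D_d\le13(q/r)^d$. The root's input has error zero and $\theta=q^{-d}$, so

$$e_{a^T}(\beta)\le D_d\,\omega\le26\,n\,r^{-d}.$$

The right side tends to zero as $d\to\infty$. □

*Proof of Theorem* 2.1. We use the dynamics (4.2) and the sets $X_j=Y_j/n$, which lie in the unit ball. This gives one feasible problem for each table.

If $x$ is $\theta$-feasible, Lemma 6.1 applies to the trajectory $nx$ and its projections $\hat x_j$ onto $Y_j$. The set $Y_1$ does not depend on $F$, so $\hat x_1$ can be computed from $x$ without further evaluations. The root's output has $\mu(\beta)=1$, and by (6.1) it determines $a^T$.

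Choose $F$ at random. By (6.2), $N^{1/3-\delta}\le T-1$ for large $d$. Lemmas 5.1 and 5.2 show that the probability of producing a $\theta$-feasible trajectory is at most $(1+T^2Q)/|\Sigma|$. By (6.2) this is less than $1/N$. The same bound therefore holds for some fixed table.

Finally, suppose that $L(p)\ge C^*-N^{-2}$, and let $(x^*,u^*)$ be optimal. The Lagrangian has the identity as its Hessian, and its minimizing control is $u_j=B_j^Tp_j$. Consequently,

$$\tfrac12\sum_j|u_j-u_j^*|^2\le C^*-L(p)\le N^{-2}.$$

The trajectory generated by $u$ satisfies $|x_j-x_j^*|\le\sqrt{2/N}\le\theta$, so the preceding bound applies to $p$ as well. □

*Remark* 1. The proof also covers methods which read individual inequalities from the list (6.3), provided that each reading counts as an evaluation. We do not know whether the exponent $\frac13$ can be raised by taking a smaller tolerance which is still a power of $N$.

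**7. Lower bounds, II.** In § 6 the data change at every step. We now remove the time dependence, and we arrange that the convexity and interiority constants are absolute. Consider the problem

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12\int_0^1\big(|x(t)|^2+|u(t)|^2\big)\,dt\\
&\text{subject to}\quad x'=Ax+Bu,\quad (x(t),u(t))\in Z\quad\text{almost everywhere},
\end{aligned} \tag{7.1}
$$

where all components of $x(0)$ but one are prescribed. The dual integrand is the single function (2.1) associated with the closed convex set $Z$, and local methods are defined as before. Such a method may use any mesh and any approximating space.

THEOREM 7.1. *For each $\delta>0$ there is a constant $c$ such that, for a sequence of $\varepsilon$ tending to zero, there is a finite family of problems* (7.1), *differing only in $Z$, with the following properties.*

(i) *The dimensions are at most $(\log\varepsilon^{-1})^c$, $\|A\|\le2$ and $\|B\|\le1$.*

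(ii) *There is a feasible $\bar z=(\bar x,\bar u)$ such that $|\bar z(t)|\le9$ and $Z$ contains the unit ball about $\bar z(t)$ for every $t$.*

(iii) *Every local method with $Q\le\varepsilon^{-\log(1/\varepsilon)}$ and at most $\varepsilon^{-1/10+\delta}$ iterations has, on some member of the family, probability less than $\frac23$ of estimating the optimal cost to within $\varepsilon$.*

*Proof.* We may assume that $\delta<\frac1{10}$. We retain the construction of § 6 with one change. Fix a subset $\mathbb F'$ containing half of $\mathbb F$, and add to the definition of $Y_1^0$ the condition that the root's output has $\beta_{0v}=0$ for $v\notin\mathbb F'$. Call the table *accepting* if $a^T_0\in\mathbb F'$. Set

$$h=1/N,\qquad t_j=jh,\qquad \sigma=\frac{h^3}{27\sqrt n},\qquad \varepsilon=\frac{\sigma\theta}{4}.$$

The state is $(c_0,c_1,c_2,y,\xi)\in R^4\times R^n$, and the dynamics is

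$$c_0'=0,\quad c_1'=c_0,\quad c_2'=2c_1,\quad y'=0,\quad \xi'=u .$$

Initially $(c_0,c_1,c_2)=(1,0,0)$ and $\xi=0$, while $y$ is free. For $\tau\in[0,1]$, define an affine function of the state by

$$\lambda_\tau=y-1+c_2-2\tau c_1+\tau^2 .$$

Along a trajectory, $\lambda_\tau=y-1+(t-\tau)^2$. Let $Z^0$ be defined by the conditions

$$
|(I-B_j)u|\le\lambda_\tau\quad(t_{j-1}\le\tau\le t_j),\qquad \operatorname{dist}(\xi,\sigma Y_j^0)\le\lambda_{t_j}, \tag{7.2}
$$

for $j=1,\dots,N$. The set $Z$ is obtained by imposing, for each inequality (6.3),

$$
\sigma g_{ja}(\xi/\sigma,b)\le5\lambda_{t_j}. \tag{7.3}
$$

The functions $g_{ja}(\cdot,b)$ are affine, negative at zero, and have Lipschitz constant at most $4$.

Property (i) is clear. For (ii), take $y=8$ and $\xi=u=0$. On the unit ball about this trajectory, $\lambda_\tau\ge7-\sqrt6>4$, and (7.2) and (7.3) follow.

Next we verify the masking assumption. At a point of $Z^0$, all the $\lambda_\tau$ are nonnegative. Let $\hat x_j$ be the projection of $\xi/\sigma$ onto $Y_j^0$. If (7.3) fails to hold strictly for some $b$, then (7.2) gives

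$$\sigma g_{ja}(\hat x_j,b)\ge\lambda_{t_j}\ge0 .$$

For each $j$, this is possible for at most one $a$. Since $g_{ja}<1$ on $Y_j^0$, it also forces $\lambda_{t_j}<\sigma\le h^2/4$. This is possible for at most one $j$, because

$$\lambda_\tau+\lambda_{\tau'}=2\lambda_{(\tau+\tau')/2}+\tfrac12(\tau-\tau')^2\ge\tfrac12(\tau-\tau')^2 .$$

Let $C_0$ be the value of the cost when $y=1$ and $\xi=u=0$. We compare the optimal cost with $C_0$ in the two cases.

Suppose that the table is accepting. Then some trajectory of (4.2) has $x_j\in Y_j$ for each $j$. Take $y=1$, let $\xi$ move linearly from $\sigma x_{j-1}$ to $\sigma x_j$ during the middle third of $[t_{j-1},t_j]$, and hold it constant otherwise. Then

$$|u|\le3N\sigma\sqrt n=h^2/9 .$$

Whenever $(I-B_j)u(t)\ne0$, the time $t$ is at distance at least $h/3$ from $[t_{j-1},t_j]$. Hence the first condition in (7.2) holds. If $|t-t_j|\le h/3$, then $\xi(t)=\sigma x_j$. Otherwise $\lambda_{t_j}\ge h^2/9\ge|\xi(t)-\sigma x_j|$. In both situations the remaining conditions hold. Therefore the optimal cost is at most

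$$C_0+2nN^2\sigma^2\le C_0+\varepsilon$$

for large $d$.

Suppose that the table is not accepting, and consider a feasible trajectory with $y-1\le\sigma\theta$. Define a trajectory of (4.2) by

$$x_j=x_{j-1}+\sigma^{-1}B_j\int_{t_{j-1}}^{t_j}u(t)\,dt .$$

Taking $\tau=t$ in (7.2) gives $|\xi(t_j)/\sigma-x_j|\le\theta$. By continuity, the conditions which involve only the state hold at $t=t_j$. Hence the projection $\hat x_j$ of $\xi(t_j)/\sigma$ onto $Y_j^0$ satisfies

$$|\hat x_j-x_j|\le2\theta,\qquad g_{ja}(\hat x_j,F_k(a))\le9\theta .$$

Lemma 6.1 gives $e_{a^T}(\beta)<\frac13$ for the root's output. But $\beta_{0v}=0$ for $v=a^T_0$, so the separation assumption gives $e_{a^T}(\beta)\ge\frac23$. This contradiction shows that $y>1+\sigma\theta$ on every feasible trajectory. The optimal cost is therefore at least $C_0+4\varepsilon$.

Thus an estimate within $\varepsilon$ identifies a half of $\Sigma$ containing $a^T$. By Lemmas 5.1 and 5.2, a method with fewer than $T$ iterations does this for a random table with probability at most $\frac12+T^2Q/|\Sigma|$. Since $\varepsilon=N^{-10/3+o(1)}$, assertion (iii) follows from (6.2). □

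**8. Explicit constraints.** The preceding examples have very many inequalities, and a method sees only a few of them. If each $X_j$ is a short list which is given to the method, an argument based on missing information cannot apply. Nevertheless, Lemma 3.1 shows that such problems can encode long computations without an exponentially small tolerance.

Let $\Gamma:\{0,1\}^S\to\{0,1\}^S$ be a map in which each output bit depends on at most two input bits. Its iterate $\Gamma^T$ describes $T$ steps of a machine with $S$ bits of memory.

THEOREM 8.1. *Let $S=2^s\ge4$, $T=2^d\ge2$ and $w\in\{0,1\}^S$. There are a problem* (P) *and a tolerance $\eta$ with*

$$N\le T^{O(s^4)},\qquad \eta^{-1}\le T^{O(s^2)},\qquad n\le d\,S^{O(\log s)},$$

*such that* (P) *is feasible if the first bit of $\Gamma^T(w)$ is $1$, and has no $\eta$-feasible trajectory otherwise. Each $X_j$ is given by $n^{O(1)}$ linear inequalities with integer coefficients of magnitude $n^{O(1)}$. Only $X_1$ depends on $w$, and a Boolean circuit of size $n^{O(1)}$ computes it from $w$.*

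*Proof.* Let $q$ be a power of two with $s+2\le q<2s+4$, and take $\mathcal I=\mathbb F^s$. Then $m=S^{O(\log s)}$. Index the $S$ bits by the cube $\{0,1\}^s\subset\mathcal I$, and let $\Sigma$ consist of the multilinear extensions of the bit strings. Let $a^k$ be the extension of $\Gamma^k(w)$.

Every word obeys two sets of rules of the form $a_i=f(a_{i_1},\dots,a_{i_\ell})$. First, fix distinct nonzero $\kappa_1,\dots,\kappa_{s+1}\in\mathbb F$. For each direction $z\in\mathbb F^s$, interpolation determines $a_i$ from the symbols at $i+\kappa_1z,\dots,i+\kappa_{s+1}z$. This use of lines is familiar from [2]. Second, $a_i$ is determined by the two symbols obtained by replacing any one coordinate of $i$ by $0$ and by $1$.

Let $\mathcal K$ be the cone of arrays which satisfy, for each rule and each $v\in\mathbb F^\ell$,

$$
\mu(\alpha)-\alpha_{i,f(v)}\le\sum_{k=1}^{\ell}\big(\mu(\alpha)-\alpha_{i_k,v_k}\big). \tag{8.1}
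$$

The array of a word satisfies (8.1): the right side is a nonnegative integer, and if it is zero, so is the left side. The number of inequalities is polynomial in $m$.

Take for $v$ the symbols of a word $a$. Averaging the first rules over $z$, and applying the second rules to each coordinate in turn, we obtain

$$
\Delta_i(\alpha,a)\le(s+1)e_a(\alpha),\qquad \Delta_i(\alpha,a)\le\sum_{i'\in\{0,1\}^s}\Delta_{i'}(\alpha,a). \tag{8.2}
$$

The first relation gives the separation assumption with $\rho=s/(s+1)$.

At each leaf, we impose the analogue of (8.1) for every output bit of $\Gamma$ and every Boolean $v$, with $\beta$ on the left and $\alpha$ on the right. The canonical labeling satisfies these conditions. By (8.2), they give each leaf the type $(G,0)$, where $G=2(s+1)S$.

To form a network of level $i$, join two networks of level $i-1$ by a series node. Then repeat the following operation $R=\lceil(s+1)\log(2G)\rceil$ times: place $mq$ copies of the current tree under a new split node. If level $i-1$ has gain $G$, Lemma 3.1 shows that all intermediate gains are at most $G^2$, and that level $i$ has gain at most

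$$s+1+\rho^RG^2\le G .$$

The second components of the types satisfy $D_i\le2GD_{i-1}+(2R+4)G^2$. Hence the network of level $d$ has type $(G,D)$ with $1\le D\le T^{O(s)}$.

At the root, we require that the input be $E(a^0)$ and that $\beta_{i0}=0$ at the position $i$ of the first bit. We apply § 4, include the leaf and root conditions in the constraint sets, and divide these sets by $n$.

If the first bit of $\Gamma^T(w)$ is $1$, the canonical labeling gives a feasible trajectory. If it is $0$, separation gives $e_{a^T}(\beta)\ge1/(s+1)$ at the root, while an $\eta$-feasible trajectory would give $e_{a^T}(\beta)\le2nD\eta$. We therefore take $\eta^{-1}=4n(s+1)D$. The height of the network is $d(R+1)=O(ds^2)$, and each node has at most $mq$ children. The stated bounds follow. □

*Remark* 2. Let $J$ be the number of bits which describe one stage. Suppose that feasible problems could be distinguished from those with no $\eta$-feasible trajectory by circuits of size polynomial in $J$, $N$ and $\eta^{-1}$, and of depth polynomial in $J$, $\log N$ and $\log\eta^{-1}$. This would follow from an iteration count polynomial in the last three quantities, provided that each iteration has circuits of this kind, as one expects of a stable banded solve. By Theorem 8.1, each bit of $\Gamma^T$ would then have circuits of size $T^{O(s^4)}$ and depth $(dS^{\log s})^{O(1)}$. For $S$ of order $d^2$, every such computation could be performed in depth $T^{o(1)}$ with $2^{o(S)}$ gates. We know of no such simulation, but its impossibility is not proved here.

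**9. An algorithm.** It remains to prove Theorem 2.2. As in [7], we keep a separate outer approximation to each constraint set. We also raise the weight of a stage whenever it is violated, in the manner of Clarkson [5]. The weights ensure that *every* stage is violated in only a few iterations.

Set $\tau=\eta/2$ and $H=n\log(4/\eta)>1$, and let $V$ be the volume of a ball of radius $\tau$. For a convex body $O$ in the ball of radius $2$ about the origin, define

$$
v_O(x)=\inf_{\lambda\in R^n}\ \log\frac1V\int_Oe^{\lambda\cdot(\xi-x)}\,d\xi . \tag{9.1}
$$

Up to a constant, $-v_O$ is the entropic barrier [3]. Thus $v_O$ is concave and upper semicontinuous, it is differentiable in the interior of $O$, and it is $-\infty$ elsewhere. At an interior point the infimum is attained at $\lambda=-\nabla v_O(x)$, and the probability density on $O$ proportional to $e^{\lambda\cdot\xi}$ has mean $x$.

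Taking $\lambda=0$ shows that $v_O\le H$. By Jensen's inequality, $v_O(x)\ge0$ if $O$ contains the ball of radius $\tau$ about $x$. We also use Grünbaum's inequality for log-concave densities [14, Lemma 5.12]: every half-space containing the mean has probability at least $1/e$.

Initially, each $O_j$ is the ball of radius $2$ and each weight $w_j$ is $1$. Let $\mathcal L$ be the compact convex set of trajectories with cost at most $\gamma$. An iteration has two steps.

(1) Find a trajectory which attains

$$\Psi=\max\Big\{\sum_jw_jv_{O_j}(x_j):\ (x,u)\in\mathcal L\Big\}.$$

If $\Psi<0$, stop and report that no element of $\mathcal L$ is feasible.

(2) Evaluate the projection $\pi_j$ of $x_j$ onto $X_j$ for each $j$. If $|x_j-\pi_j|>\tau$, we *cut* stage $j$: intersect $O_j$ with $\{\xi:(\xi-x_j)\cdot(x_j-\pi_j)\le0\}$, and multiply $w_j$ by $1+1/(5H)$.

After $k=\lceil36H\eta^{-1}\log(2N)\rceil$ iterations, we perform the test in step (1) once more. If it does not stop the method, the output is the average of the $k$ trajectories.

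*Proof of Theorem* 2.2. The cuts retain every point within distance $\tau$ of $X_j$. Hence $\Psi\ge0$ whenever $\mathcal L$ contains a feasible trajectory, and a report in step (1) is correct.

Now consider an iteration in which the method does not stop. Let $\lambda_j$ attain the infimum (9.1) at $x_j$, and let $W$ be the total weight of the cut stages before the update. Denote the updated bodies by $\tilde O_j$. Inserting $\lambda_j$ in (9.1) gives

$$v_{\tilde O_j}(\xi)\le v_{O_j}(x_j)-\lambda_j\cdot(\xi-x_j)$$

for every $\xi$. For a cut stage, Grünbaum's inequality lets us add $\log(1-1/e)<-\frac25$ to the right side. By optimality in step (1),

$$\sum_jw_j\lambda_j\cdot(\xi_j-x_j)\ge0$$

for the states $\xi_j$ of any trajectory in $\mathcal L$. Therefore the cuts decrease $\Psi$ by at least $2W/5$.

The change in the weights increases $\Psi$ by at most $W/5$, and it increases $H\sum_jw_j$ by $W/5$. Consequently $\Psi+H\sum_jw_j$ never increases. Its initial value is at most $2HN$, so $w_j\le2N$ as long as $\Psi\ge0$. Since $\log(1+1/(5H))\ge1/(6H)$, each stage is cut at most $6H\log(2N)$ times.

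The distance from $x_j$ to $X_j$ is at most $3$ when stage $j$ is cut, and at most $\tau$ otherwise. By convexity, the average trajectory lies in $\mathcal L$, and its distance from each $X_j$ is at most

$$\tau+\frac{18H\log(2N)}{k}\le\eta . \qquad\square$$

*Remark* 3. Theorem 2.2 counts evaluations of the dual integrand. It does not bound the arithmetic needed in step (1).
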